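# Counting in Logs: When Can Coding Speed Up Random Access in DNA Storage Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding is known to reduce the expected number of reads needed to retrieve one of $k$ information strands from a DNA storage system. We determine how far this advantage extends when the expectation is replaced by other power means of the retrieval time.

For the noiseless channel, we prove that the retrieval times $\tau_i$ of every code, linear or not, under every channel distribution, satisfy the Kraft-type inequality $\sum_{i=1}^k\exp(-\mathbb E[H_{\tau_i-1}])\le1$, where $H_m$ is the $m$-th harmonic number. Equality holds exactly for replication codes. Hence the optimal logarithmic cost of random access equals the entropy of the request distribution, and it is attained without coding.

More generally, when the reads arrive as a Poisson process, no code improves upon uncoded storage for a power mean of order $-1<r\le0$. For linear codes, we prove the same in the noisy channel in which a strand requires $t\ge2$ reads. Conversely, for every $r>0$ and $t\ge1$, long MDS codes over a large enough field, with a suitable nonuniform distribution, do improve upon it. Thus, in both settings, the geometric mean is the exact boundary of the coding gain.

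## I. Introduction

DNA is an attractive medium for archival data, but reading it is slow and expensive. The data is synthesized into many short strands that are kept together without order, and a sequencer returns copies of randomly chosen strands. A user who wants one information strand therefore pays for many reads of other strands.

Bar-Lev, Sabary, Gabrys, and Yaakobi [1] formulated this as the *singleton coverage depth problem*. Without coding, retrieving one of $k$ strands takes $k$ reads on average. They showed that suitable codes need fewer, and that no code can go below $(k+1)/2$. They also asked for the distribution of the retrieval time, and for extensions to noisy channels and nonuniform distributions.

The expectation measures the sequencing cost, but it is not the only relevant statistic. If sequencing proceeds in rounds that double the total number of reads, then the latency is governed by the *logarithm* of the retrieval time. It is natural to ask whether coding helps here as well.

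We show that in the noiseless channel it does not, for any code, length, or channel distribution. We also show that coding does help for every moment of positive order, however small. The lower bound follows from a combinatorial statement. Draw any number of reads and partition them into the cycles of a uniformly random permutation. Then, on average, at most one information strand can be decoded separately from every cycle.

Section II gives the model. Section III states the problems, the related work, and the results. Section IV treats arbitrary codes in the noiseless channel, and Section V treats linear codes in the noisy channel. Section VI shows that these results fail for all positive orders.

## II. Definitions and Channel Model

We use the model of [1]. Let $\Sigma=\{A,C,G,T\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, $H_m=\sum_{j=1}^m1/j$ with $H_0=0$, and $\gamma\approx0.5772$ is Euler's constant.

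An $(n,k)$ *code* is an injective map from information strands $(\mathbf u_1,\dots,\mathbf u_k)\in(\Sigma^\ell)^k$ to encoded strands $(\mathbf x_1,\dots,\mathbf x_n)\in(\Sigma^\ell)^n$. A set $J\subseteq[n]$ is a *retrieval set* of $\mathbf u_i$ if $\mathbf u_i$ is a function of $(\mathbf x_j)_{j\in J}$. This property does not depend on the stored data. Two classes of codes play a special role.

1. In a *replication code*, every $\mathbf x_j$ is a bijective function of a single information strand.
2. In a *linear code*, $\Sigma^\ell$ is identified with a vector space over a field $\mathbb F$, and $\mathbf x_j=\sum_i b_{ij}\mathbf u_i$ for columns $\mathbf b_j=(b_{ij})_i\in\mathbb F^k$. Here $J$ is a retrieval set of $\mathbf u_i$ if and only if the unit vector $\mathbf e_i$ lies in the span of $\{\mathbf b_j:j\in J\}$.

The reads have independent indices, drawn from a *channel distribution* $\boldsymbol p=(p_1,\dots,p_n)$ with positive entries. An encoded strand is *available* once it has been read $t$ times. The channel is *noiseless* if $t=1$ and *noisy* if $t\ge2$. We let $\tau_i$ be the number of reads until the available strands form a retrieval set of $\mathbf u_i$.

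It is convenient to let the reads arrive as a Poisson process of rate one, and to denote by $\sigma_i$ the time of read number $\tau_i$. Let $Z$ be a sum of $t$ independent exponential variables of mean one. The strands then become available at independent times, distributed as $Z/p_j$.

For $r>-1$, define the power mean
$$M_r(\sigma)=(\mathbb E[\sigma^r])^{1/r}\quad(r\ne0),\qquad M_0(\sigma)=\exp(\mathbb E[\log\sigma]).$$
Given $\tau_i$, the variable $\sigma_i$ has a gamma distribution with shape $\tau_i$. Hence
$$\mathbb E[\sigma_i^r]=\mathbb E\left[\frac{\Gamma(\tau_i+r)}{\Gamma(\tau_i)}\right],\qquad \mathbb E[\log\sigma_i]=\mathbb E[H_{\tau_i-1}]-\gamma. \tag{1}$$
In particular, $M_1(\sigma_i)=\mathbb E[\tau_i]$ is the quantity studied in [1].

## III. The Logarithmic Coverage Depth Problem in the DNA Storage Channel

### A. Problems Definition

If no code is used, then $\sigma_i$ is distributed as $Z/p_i$. Thus $\sum_iM_r(Z)/M_r(\sigma_i)=1$, and the smallest possible value of $\max_iM_r(\sigma_i)$ is $kM_r(Z)$.

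**Problem 1 (The logarithmic coverage depth problem).** Strand $\mathbf u_i$ is requested with probability $\alpha_i>0$. Minimize $\sum_i\alpha_i\mathbb E[\log\sigma_i]$ over all lengths $n$, codes, and channel distributions.

**Problem 2 (The coding threshold problem).** Determine the orders $r>-1$ for which some code and channel distribution achieve $\max_iM_r(\sigma_i)<kM_r(Z)$.

### B. Related Work

Most work following [1] concerns linear codes with $t=r=1$. Formulas, constructions, and bounds appear in [2]–[4], and the distribution of $\tau_i$ was studied in [5]. Hofmeister, Bitar, and Yaakobi [6] reached about $0.7869k$ reads using LT codes. They also proved an asymptotic lower bound of $\pi k/4$ for binary fully symmetric codes under peeling. Sampling distributions for a given code were optimized in [8], and noisy random access was considered in [9].

The closest result to our lower bounds is due to Bar-Lev, Elishco, and Gabrys [7]. They extended the $\pi/4$ bound to optimal decoding of symmetric linear ensembles with bounded column weights. Their Lemma 10, combined with Jensen's inequality, yields an asymptotic form of our logarithmic bound for those ensembles. Our noiseless bound holds at every finite length and assumes neither symmetry nor linearity.

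We use several known ideas.

- Lemma 1 adapts the entropy argument behind Han's inequalities [10] and the converse for priority encoding transmission [11], where decoding times are deterministic.
- Claim 2 is the concavity of matroid rank under Poisson rounding, due to Dughmi, Roughgarden, and Yan [12]. We apply it after adjoining random unit vectors, as is done in [7].
- Claim 3 is a gamma analogue of the closure theorem of Birnbaum, Esary, and Marshall [13], and it is proved by the same type of induction.

To the best of our knowledge, Lemma 2 and the resulting inequality for random permutations are new.

### C. Main Contributions

**The logarithmic coverage depth problem (Problem 1).**

1. For $t=1$, every code, and every $\boldsymbol p$, Theorem 2 gives
$$\sum_{i=1}^k\frac{M_r(Z)}{M_r(\sigma_i)}\le1\qquad\text{for all }-1<r\le0, \tag{2}$$
with equality exactly for replication codes. For $r=0$ this reads $\sum_i\exp(-\mathbb E[H_{\tau_i-1}])\le1$.
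2. For $t=1$, Corollary 1 solves Problem 1 exactly. As a by-product, Corollary 2 raises the constant $1/2$ in the lower bound of [1] on the expectation to $e^{-\gamma}\approx0.5615$.
3. For $t\ge2$, Theorem 3 proves (2) for all linear codes and all $\boldsymbol p$. This solves Problem 1 within that class.

**The coding threshold problem (Problem 2).** Theorem 4 gives a coding gain for every $r>0$ and $t\ge1$, for large $k$ and long enough strands. Hence the answer is exactly $r>0$, among all codes when $t=1$ and among linear codes when $t\ge2$.

## IV. The Logarithmic Coverage Depth Problem – Noiseless Channel

In this section $t=1$, and the code and $\boldsymbol p$ are arbitrary.

### A. Preliminary Results

We begin with the construction of [1] for two information strands.

**Example 1.** Let $k=2$. A fraction $a$ of the encoded strands is divided equally between copies of $\mathbf u_1$ and copies of $\mathbf u_2$. The rest are distinct MDS parities. As $n\to\infty$ under uniform sampling, $P[\tau_i>1]=1-a/2$, and $P[\tau_i>m]=(a/2)^m$ for $m\ge2$. Hence
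$$\mathbb E[\tau_i]=2-a+\frac a{2-a},\qquad \mathbb E[H_{\tau_i-1}]=1-a-\log\left(1-\frac a2\right).$$
The first expression is minimized at $a=2-\sqrt2$, where it is about $1.83$. The second is minimized at $a=1$, which is uncoded storage.

Fix an information strand $\mathbf u_i$. We add a superscript $(i)$ only when several information strands are involved.

**Definition 1.** A finite set $A$ of read positions is *good* if the strands read at these positions form a retrieval set of $\mathbf u_i$. A position $a\in A$ is *critical* if $A$ is good and $A\setminus\{a\}$ is not. We denote the set of critical positions by $\Pi(A)$. A good set with no critical position is *robust*.

The empty set is not good, and supersets of good sets are good. Define
$$F_m=P[\tau_i\le m],\qquad q_m=1-F_m,\qquad \pi_m=|\Pi([m])|,\qquad \rho_m=P[\,[m]\text{ is robust}\,].$$
Every fixed set of $m$ positions is good with probability $F_m$. Writing $x_+=\max\{x,0\}$, define the nonnegative numbers
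$$c_1=F_1,\qquad c_m=\frac{\mathbb E[(\pi_m-1)_+]}{m(m-1)}\quad(m\ge2),\qquad C_N=\sum_{m=1}^Nc_m.$$
We will see that $C_N$ acts as the share of the reads that $\mathbf u_i$ consumes.

**Claim 1.** The following hold.

1. If $A\subseteq B$ and $A$ is good, then $\Pi(B)\subseteq\Pi(A)$.
2. For $m\ge1$, we have $F_m-F_{m-1}=(m-1)c_m+\frac1mP[\pi_m\ge1]$.
3. For $N\ge1$, we have $C_N=\frac{F_N}N+\sum_{m=2}^N\frac{\rho_m}{m(m-1)}$.

*Proof.* If $B\setminus\{a\}$ is not good, then neither is its subset $A\setminus\{a\}$. Since $A$ is good, $a\in A$. This proves the first part.

Position $m$ is critical in $[m]$ exactly when $\tau_i=m$. By symmetry, $\mathbb E[\pi_m]=m(F_m-F_{m-1})$. The second part follows from $\pi_m=(\pi_m-1)_++\mathbf 1\{\pi_m\ge1\}$.

Finally, $P[\pi_m\ge1]=F_m-\rho_m$. For $m\ge2$, the second part therefore gives
$$c_m=\frac{F_m}m-\frac{F_{m-1}}{m-1}+\frac{\rho_m}{m(m-1)}.$$
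Summing over $m$ proves the third part. ∎

The next lemma shows that the shares add up to at most one. It is the only step that involves all the information strands together.

**Lemma 1.** For every $N\ge1$, we have $\sum_{i=1}^kC_N^{(i)}\le1$.

*Proof.* Choose the information strands independently and uniformly, and measure the entropy $\mathsf H$ in units of $\ell\log|\Sigma|$. Then $\mathsf H(\mathbf u_i)=1$ and $\mathsf H(\mathbf x_j)\le1$.

Fix the indices of the first $m\ge2$ reads, and let $Y_1,\dots,Y_m$ be the corresponding encoded strands. Write $Y$ for the whole tuple and $Y_{-a}$ for the tuple without $Y_a$. Let $I$ be the set of indices $i$ for which $[m]$ is robust, and let $V=(\mathbf u_i)_{i\in I}$. Since $V$ is a function of every $Y_{-a}$,
$$\mathsf H(Y)=\mathsf H(V)+\sum_{a=1}^m\mathsf H(Y_a\mid Y_1,\dots,Y_{a-1},V)\ \ge\ |I|+\sum_{a=1}^m\mathsf H(Y_a\mid Y_{-a}). \tag{3}$$

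For $m\ge1$, let $h_m$ be the average of $\mathsf H(Y_1,\dots,Y_m)$ over the random indices. The average of $\mathsf H(Y_a\mid Y_{-a})$ is $h_m-h_{m-1}$. Averaging (3) and dividing by $m(m-1)$ gives
$$\sum_{i=1}^k\frac{\rho_m^{(i)}}{m(m-1)}\le\frac{h_{m-1}}{m-1}-\frac{h_m}m. \tag{4}$$
Moreover, $\sum_iF_N^{(i)}\le h_N$, because the retrieved information strands are independent functions of the reads. Summing (4) over $2\le m\le N$ and using Claim 1, we obtain $\sum_iC_N^{(i)}\le h_1\le1$. ∎

### B. Decoding from the Cycles of a Random Permutation

We now bound how quickly a strand with a given share can be retrieved. The key step splits the reads at the first moment of retrieval.

**Lemma 2.** For every $m\ge1$,
$$\frac1mP[\pi_m\ge1]\le\sum_{l=1}^mc_l\,q_{m-l}.$$

*Proof.* Set $1/\pi_m=0$ when $\pi_m=0$. By symmetry among the $m$ positions,
$$\frac1mP[\pi_m\ge1]=\mathbb E\left[\frac{\mathbf 1\{1\in\Pi([m])\}}{\pi_m}\right].$$
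If $1\in\Pi([m])$, then $\tau_i\le m$. The event $\tau_i=l$ is the event $l\in\Pi([l])$. Hence the right-hand side equals $\sum_{l=1}^mE_l$, where
$$E_l=\mathbb E\left[\frac{\mathbf 1\{1\in\Pi([m]),\ l\in\Pi([l])\}}{\pi_m}\right].$$
We show that $E_l\le c_lq_{m-l}$.

For $l=1$, the event in the numerator implies that $\{1\}$ is good and $\{2,\dots,m\}$ is not. These two events are independent, so $E_1\le F_1q_{m-1}$.

Let $l\ge2$. The distribution of the reads is invariant under permutations of the first $l$ positions. Thus the pair $(1,l)$ may be replaced by any ordered pair of distinct positions in $[l]$, and
$$l(l-1)E_l=\mathbb E\left[\frac{|\{(a,b)\in[l]^2:\ a\ne b,\ a\in\Pi([m]),\ b\in\Pi([l])\}|}{\pi_m}\right].$$
The ratio vanishes unless $[l]$ is good and $\pi_m\ge1$. In that case $\Pi([m])\subseteq\Pi([l])$ by Claim 1. There are then exactly $\pi_m(\pi_l-1)$ pairs, so the ratio equals $\pi_l-1$.

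In the same case, the set $\{l+1,\dots,m\}$ is not good, since it misses a critical position of $[m]$. The ratio is therefore always at most
$$(\pi_l-1)_+\cdot\mathbf 1\{\{l+1,\dots,m\}\text{ is not good}\}.$$
The two factors depend on disjoint sets of reads. Taking expectations gives $l(l-1)E_l\le l(l-1)c_lq_{m-l}$. ∎

Choose a uniformly random permutation of $[N]$, independently of the reads. Let $P_N$ be the probability that *every* cycle of the permutation is a good set, and put $P_0=1$.

**Theorem 1.** For $t=1$, every code, every $\boldsymbol p$, and every $N\ge1$, we have $P_N^{(i)}\le C_N^{(i)}$ for all $i$. Consequently,
$$\sum_{i=1}^kP_N^{(i)}\le1.$$

*Proof.* By Claim 1 and Lemma 2, and since $q_0=1$,
$$F_m-F_{m-1}\le mc_m+\sum_{l=1}^{m-1}c_lq_{m-l}.$$
Summing over $m\le N$ yields
$$F_N\le\sum_{l=1}^Nc_l\Big(l+\sum_{j=1}^{N-l}q_j\Big)=\sum_{l=1}^Nc_l\Big(N-\sum_{j=1}^{N-l}F_j\Big)=NC_N-\sum_{j=1}^{N-1}F_jC_{N-j}. \tag{5}$$

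The length of the cycle containing position $1$ is uniform on $[N]$. Given this cycle, the remaining positions carry a uniform permutation and independent reads. Thus
$$NP_N=F_N+\sum_{j=1}^{N-1}F_jP_{N-j}. \tag{6}$$
By induction on $N$, (5) and (6) give $P_N\le C_N$. The second statement follows from Lemma 1. ∎

### C. Lower Bounds

We can now prove that every code is dominated, strand by strand, by an uncoded system.

**Theorem 2.** Let $t=1$. For every code and every $\boldsymbol p$, there are $w_1,\dots,w_k>0$ with $\sum_iw_i\le1$ such that
$$M_r(\sigma_i)\ge M_r(Z/w_i)\qquad\text{for all }i\in[k]\text{ and }-1<r\le0.$$
In particular, (2) holds, and
$$\sum_{i=1}^k\exp\big(-\mathbb E[H_{\tau_i-1}]\big)\le1. \tag{7}$$
For each $-1<r\le0$, equality holds in (2) if and only if the code is a replication code.

*Proof.* Let $w_i=\lim_{N\to\infty}C_N^{(i)}$. Then $\sum_iw_i\le1$ by Lemma 1. Fix $i$, and for $0<z<1$ define $L(z)=\sum_{m\ge1}F_mz^m/m$.

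The recursion (6) is equivalent to the standard cycle formula $\sum_{N\ge0}P_Nz^N=e^{L(z)}$. Since $P_N\le w_i$ for $N\ge1$,
$$L(z)\le\log\left(1+\frac{w_iz}{1-z}\right). \tag{8}$$
In particular, $w_i>0$. The right-hand side of (8) is exactly the value of $L(z)$ when $F_m=1-(1-w_i)^m$, that is, for an uncoded strand read with probability $w_i$.

For $r=0$, rewrite (8) as
$$\sum_{m\ge1}\frac{q_mz^m}m\ge-\log\big(1-(1-w_i)z\big).$$
As $z\uparrow1$, the left-hand side tends to $\sum_mP[\tau_i>m]/m=\mathbb E[H_{\tau_i-1}]$. Hence $\mathbb E[H_{\tau_i-1}]\ge\log(1/w_i)$. By (1) and $\mathbb E[\log Z]=-\gamma$, this is the claim for $r=0$.

For $r=-s$ with $0<s<1$, let
$$a_m=\frac{\Gamma(m-s)}{\Gamma(m)}=\frac1{\Gamma(s)}\int_0^1z^{m-s-1}(1-z)^{s-1}\,dz.$$
Then $a_m\to0$ and $a_m-a_{m+1}=sa_m/m$. By (1),
$$\mathbb E[\sigma_i^{-s}]=\sum_{m\ge1}F_m(a_m-a_{m+1})=\frac s{\Gamma(s)}\int_0^1L(z)\,z^{-s-1}(1-z)^{s-1}\,dz.$$
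The same formula applies to the uncoded strand. Thus (8) gives $\mathbb E[\sigma_i^{-s}]\le\mathbb E[(Z/w_i)^{-s}]$, as required.

It remains to treat equality. In a replication code, $\sigma_i$ is exponential with rate equal to the total probability of the copies of $\mathbf u_i$. These rates sum to one, so (2) is an equality.

Conversely, equality in (2) forces $\sum_iw_i=1$. By Claim 1, $\sum_iw_i$ is the sum over $m\ge2$ of the left-hand sides of (4). The right-hand sides sum to $h_1\le1$. Hence $\mathsf H(\mathbf x_j)=1$ for all $j$, and (3) is an equality for every choice of indices.

Apply this to two reads of the same strand $\mathbf x_j$. Then (3) gives $|I|=1$, so $\mathbf x_j$ determines some $\mathbf u_i$. Both have entropy one, so $\mathbf x_j$ is a bijective function of $\mathbf u_i$. ∎

As in source coding, the Kraft inequality determines the optimum exactly.

**Corollary 1.** Let $t=1$, and let $(\alpha_i)$ be a request distribution with positive entries. Every code and every $\boldsymbol p$ satisfy
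$$\sum_{i=1}^k\alpha_i\,\mathbb E[H_{\tau_i-1}]\ \ge\ \sum_{i=1}^k\alpha_i\log\frac1{\alpha_i}.$$
Equality holds if and only if the code is a replication code in which the copies of each $\mathbf u_i$ have total probability $\alpha_i$.

*Proof.* Put $y_i=\exp(-\mathbb E[H_{\tau_i-1}])$. The left-hand side minus the right-hand side equals $\sum_i\alpha_i\log(\alpha_i/y_i)$. By (7) and Gibbs' inequality, this is nonnegative, and it vanishes only if $y_i=\alpha_i$ for all $i$. Theorem 2 identifies that case. ∎

The same conclusion holds for the ordinary logarithm, up to a vanishing term.

**Corollary 2.** For $t=1$ and $k\ge2$, every code and every $\boldsymbol p$ satisfy
$$\frac1k\sum_{i=1}^k\mathbb E[\log\tau_i]\ge\log k-\gamma,\qquad\frac1k\sum_{i=1}^k\mathbb E[\tau_i]\ge e^{-\gamma}k.$$
Uncoded storage with the uniform distribution attains the first bound to within $(\log k)/(k-1)$.

*Proof.* We use the standard estimate $0\le\log m-(H_{m-1}-\gamma)\le1/m$. The first bound follows from Corollary 1 with $\alpha_i=1/k$, and the second then follows from Jensen's inequality. For uncoded storage, $\mathbb E[H_{\tau_i-1}]=\log k$ and $\mathbb E[1/\tau_i]=(\log k)/(k-1)$. ∎

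## V. The Logarithmic Coverage Depth Problem – The Noisy Channel

Let $t\ge2$. The proof of Theorem 2 no longer applies, because a strand may become available only through repeated reads. For linear codes we use a different argument.

Let $G$ and $g$ be the distribution function and density of $Z$, and let $\mu(z)=-\log(1-G(z))$. The derivative
$$\mu'(z)=\frac{z^{t-1}/(t-1)!}{\sum_{l=0}^{t-1}z^l/l!}$$
is nondecreasing and at most one. Hence $\mu(z)/z$ is nondecreasing, and $\kappa=\mathbb E[\mu(Z)/Z]$ lies in $(0,1]$. Let $D_i(v)=P[\sigma_i\le v]$.

The next two claims are proved in Appendices A and B.

**Claim 2** ([12]). Fix a finite list of vectors. Form a random sublist by including the $a$-th vector with probability $1-e^{-y_a}$, independently, where $y_a\ge0$. The expected rank $R(\boldsymbol y)$ of the sublist is concave in $\boldsymbol y$. Moreover, $\partial R/\partial y_a$ is the probability that the $a$-th vector lies outside the span of the sublist.

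**Claim 3.** For every code and every $\boldsymbol p$, the function $D_i$ is continuous and strictly increasing, and $G^{-1}(D_i(v))/v$ is nondecreasing in $v>0$.

The following lemma takes the place of Lemma 1.

**Lemma 3.** For every linear code and every $\boldsymbol p$,
$$\sum_{i=1}^k\mathbb E\left[\frac{-\log(1-D_i(\sigma_i))}{\sigma_i}\right]\le\kappa.$$

*Proof.* Let $X_j$ be the time at which strand $j$ becomes available. Let $S_j\le X_j$ be the time at which $\mathbf b_j$ enters the span of the available columns.

Fix $v>0$. Apply Claim 2 to the list $\mathbf b_1,\dots,\mathbf b_n,\mathbf e_1,\dots,\mathbf e_k$, at the two points
$$\boldsymbol y(v)=(\mu(p_1v),\dots,\mu(p_nv),0,\dots,0),\qquad\boldsymbol y'=(0,\dots,0,\lambda_1,\dots,\lambda_k),$$
where $\lambda_i=-\log(1-D_i(v))$. At $\boldsymbol y(v)$, the random sublist is distributed as the set of columns available at time $v$. At $\boldsymbol y'$, the expected rank is $\sum_iD_i(v)$.

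A concave function lies below its tangent plane at $\boldsymbol y(v)$, so
$$\sum_iD_i(v)\le R(\boldsymbol y(v))-\sum_j\mu(p_jv)P[S_j>v]+\sum_i\lambda_i(1-D_i(v)). \tag{9}$$
By the derivative formula in Claim 2,
$$R(\boldsymbol y(v))=\sum_j\int_0^vp_j\,\mu'(p_js)\,P[S_j>s]\,ds=\sum_j\mathbb E\big[\mu(p_j\min\{S_j,v\})\big].$$
Also, $x+(1-x)\log(1-x)=\int_0^x-\log(1-s)\,ds$, and $D_i(\sigma_i)$ is uniform on $(0,1)$. Thus (9) becomes
$$\sum_i\mathbb E\big[-\log(1-D_i(\sigma_i))\,\mathbf 1\{\sigma_i\le v\}\big]\le\sum_j\mathbb E\big[\mu(p_jS_j)\,\mathbf 1\{S_j\le v\}\big].$$

Integrate both sides against $dv/v^2$ over $(0,\infty)$. The left-hand side becomes the sum in the lemma. On the right, a zero column contributes nothing. Any other column contributes
$$\mathbb E\left[\frac{\mu(p_jS_j)}{S_j}\right]\le\mathbb E\left[\frac{\mu(p_jX_j)}{X_j}\right]=\kappa p_j,$$
since $\mu(z)/z$ is nondecreasing. Summing over $j$ completes the proof. ∎

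**Theorem 3.** Let $t\ge2$. For every linear code and every $\boldsymbol p$, there are $w_1,\dots,w_k>0$ with $\sum_iw_i\le1$ such that
$$M_r(\sigma_i)\ge M_r(Z/w_i)\qquad\text{for all }i\in[k]\text{ and }-1<r\le0.$$
In particular, (2) holds. Among linear codes, the optimum in Problem 1 is $\mathbb E[\log Z]+\sum_i\alpha_i\log(1/\alpha_i)$, and it is attained by uncoded storage with $p_i=\alpha_i$.

*Proof.* Fix $i$, and realize $Z$ as $G^{-1}(D_i(\sigma_i))$. By Claim 3, $\sigma_i=Z/\beta_i(Z)$ for a positive nondecreasing function $\beta_i$. Put $w_i=\mathbb E[\beta_i(Z)]$.

Two nondecreasing functions of the same variable are nonnegatively correlated. Therefore
$$\mathbb E\left[\frac{-\log(1-D_i(\sigma_i))}{\sigma_i}\right]=\mathbb E\left[\frac{\mu(Z)}Z\,\beta_i(Z)\right]\ge\kappa w_i,$$
and Lemma 3 gives $\sum_iw_i\le1$.

For $r=0$, Jensen's inequality yields $\mathbb E[\log\sigma_i]\ge\mathbb E[\log Z]-\log w_i$. For $r=-s$ with $0<s<1$, the function $z^{-s}$ is decreasing, so
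$$\mathbb E[\sigma_i^{-s}]=\mathbb E[Z^{-s}\beta_i(Z)^s]\le\mathbb E[Z^{-s}]\,\mathbb E[\beta_i(Z)^s]\le\mathbb E[Z^{-s}]\,w_i^s.$$
The last statement follows from Gibbs' inequality. ∎

## VI. Reducing the Moments of Positive Order

We now show that Theorems 2 and 3 cannot be extended to any $r>0$. The idea is to use a few rarely read parity strands to cut off the tail of the retrieval time. In this section $t\ge1$, and $G$ and $\mu$ are defined as in Section V. We write $\bar G=1-G$.

**Construction 1.** Let $v$ be a positive integer and $m=\lceil2k\bar G(v)/G(1)\rceil$. Assume that $4^\ell\ge k+m$, and take a systematic $[k+m,k]$ Reed–Solomon code over $\mathbb F_{4^\ell}$. Each systematic strand is read with probability $1/(k+m/v)$. Each parity strand is read with $1/v$ times this probability.

For $t=1$, one may instead store $v$ copies of each systematic strand and sample uniformly. This is Construction 2 of [1], and its sampling ratio was optimized for the expectation in [8].

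**Theorem 4.** For every $t\ge1$ and $r>0$, there are $v$ and $\delta>0$ such that, for all large enough $k$, Construction 1 satisfies
$$\max_iM_r(\sigma_i)\le(1-\delta)\,kM_r(Z).$$

*Proof.* Rescale time by setting $\tilde\sigma_i=\sigma_i/(k+m/v)$. Systematic strands are now read at rate $1$, and parity strands at rate $1/v$.

The number of strands available at time $v$ is a sum of $k+m=O(k)$ independent indicators. Its mean is
$$kG(v)+mG(1)\ge k+k\bar G(v).$$
Let $B$ be the event that this number is less than $k$. For fixed $v$, Chebyshev's inequality gives $P[B]\to0$ as $k\to\infty$.

Let $X_i$ be the time at which the $i$-th systematic strand becomes available. It is distributed as $Z$. We always have $\tilde\sigma_i\le X_i$, and outside $B$ the MDS property gives $\tilde\sigma_i\le v$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\tilde\sigma_i^r]\le\mathbb E[\min\{Z,v\}^r]+\big(\mathbb E[Z^{2r}]\,P[B]\big)^{1/2}.$$

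Put $d=(v+1)^r-v^r$. Since $\mu'\le1$,
$$\mathbb E[Z^r]-\mathbb E[\min\{Z,v\}^r]\ge d\,\bar G(v+1)\ge d\,\bar G(v)/e.$$
Combining these estimates and using $1+x\le e^x$, we get
$$\begin{aligned}\limsup_{k\to\infty}\max_i\frac{\mathbb E[\sigma_i^r]}{k^r\,\mathbb E[Z^r]}&\le\left(1+\frac{2\bar G(v)}{vG(1)}\right)^r\left(1-\frac{d\,\bar G(v)}{e\,\mathbb E[Z^r]}\right)\\&\le\exp\left(\frac{\bar G(v)}v\left[\frac{2r}{G(1)}-\frac{vd}{e\,\mathbb E[Z^r]}\right]\right).\end{aligned}$$
As $v\to\infty$, we have $vd\sim rv^r\to\infty$. For large $v$ the last expression is therefore less than one. ∎

The case $r=1$ shows that a nonuniform distribution allows coding to reduce the expected number of reads below $tk$, for every $t$. The saving guaranteed by this proof is very small.

Inequality (2) implies $\max_iM_r(\sigma_i)\ge kM_r(Z)$. Together with Theorem 4, this settles Problem 2.

**Corollary 3.** Let $r>-1$. Consider all codes if $t=1$, and all linear codes if $t\ge2$. Some choice of $k$, $\ell$, code, and channel distribution achieves $\max_iM_r(\sigma_i)<kM_r(Z)$ if and only if $r>0$.

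## VII. Conclusion

We showed that the coding gain in random access ends exactly at the geometric mean. This holds for arbitrary codes in the noiseless channel and for linear codes in the noisy channel. In both settings, the logarithmic problem is solved by reading each uncoded strand in proportion to its popularity. The following questions are not answered here.

1. Does Theorem 3 hold for nonlinear codes?
2. What is the optimal constant for the expectation over all codes when $t=1$? The bound $e^{-\gamma}$ of Corollary 2 is far from the achievable value of about $0.7869$.
3. What is the optimal logarithmic cost of retrieving a set of several information strands?

## Appendix A: Proof of Claim 2

We include the argument for completeness. Let $\mathcal A$ be the random sublist. For any function $f$,
$$\frac{\partial}{\partial y_a}\mathbb E[f(\mathcal A)]=\mathbb E[f(\mathcal A\cup\{a\})-f(\mathcal A)].$$
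Taking $f$ to be the rank gives the derivative formula.

Differentiating again, $-\partial^2R/\partial y_a\partial y_b$ is the probability that vector $a$ lies outside the span of $\mathcal A$ but inside the span of $\mathcal A\cup\{b\}$. Equivalently, vectors $a$ and $b$ are nonzero and proportional modulo the span of $\mathcal A$.

For fixed $\mathcal A$, this is an equivalence relation on the vectors outside the span. Its indicator matrix consists of all-ones diagonal blocks and zeros elsewhere, so it is positive semidefinite. The Hessian of $R$ is minus an average of such matrices. Hence $R$ is concave. ∎

## Appendix B: Proof of Claim 3

For $0<x<1$, put $z=G^{-1}(x)$, and define $K(x)=g(z)$ and $I(x)=zg(z)$. Both functions extend continuously to $[0,1]$, with $I(0)=I(1)=0$. Direct differentiation gives
$$K'(x)=\frac{t-1}z-1,\qquad I'(x)=t-z,\qquad I''(x)=-\frac1{K(x)}.$$
In particular, $K$ is nonnegative and concave.

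We first show that, for $0\le y\le x\le1$ and $0\le a\le1$,
$$aI(x)+(1-a)I(y)+(x-y)I(a)\ge I(ax+(1-a)y). \tag{10}$$
The case $x=y$ is immediate, so let $\Delta=x-y>0$. The difference $\varphi(a)$ between the two sides vanishes at $a=0$ and $a=1$. For $0<a<1$,
$$\varphi''(a)=-\frac\Delta{K(a)}+\frac{\Delta^2}{K(y+a\Delta)}.$$
The point $y+a\Delta$ is the convex combination $\Delta\cdot a+y\cdot1+(1-x)\cdot0$. Hence $K(y+a\Delta)\ge\Delta K(a)$. It follows that $\varphi$ is concave, which proves (10).

Next, let $f(a_1,\dots,a_n)$ be the probability of an increasing event, where element $j$ is present independently with probability $a_j$. We claim that
$$\sum_{j=1}^nI(a_j)\frac{\partial f}{\partial a_j}\ge I(f). \tag{11}$$
For $n=0$, both sides vanish. Otherwise write $f=a_nx+(1-a_n)y$, where $x\ge y$ are the probabilities conditioned on the presence and on the absence of element $n$. By induction, the left-hand side of (11) is at least
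$$a_nI(x)+(1-a_n)I(y)+(x-y)I(a_n).$$
Now apply (10).

Finally, $D_i(v)=f(G(p_1v),\dots,G(p_nv))$, where the increasing event is that the present strands form a retrieval set of $\mathbf u_i$. Thus $D_i$ is smooth, and $0<D_i(v)<1$ for $v>0$. Since $v\frac d{dv}G(p_jv)=I(G(p_jv))$, inequality (11) gives
$$vD_i'(v)\ge I(D_i(v))>0.$$
For $z(v)=G^{-1}(D_i(v))$, this says that $vz'(v)\ge z(v)$. Therefore $z(v)/v$ is nondecreasing. ∎
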